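# Affine Ties, Value Reassignment, and the Width of One-Hidden-Layer Networks on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neurons one hidden layer needs to compute a Boolean function of $n$ variables. For threshold neurons this is the Shannon–Lupanov problem for depth-two threshold circuits, where the known bounds were of orders $2^n/n^2$ and $2^n/n$. We prove that almost every function has minimum width $(1+o(1))2^n/n^2$, and that width $(240+o(1))2^n/n^2$ suffices for every function. Both results also hold for ReLU and logistic neurons. The construction resembles the value reassignment view of attention due to Liu, Hu, Song and Liu, but takes as cells the sets on which two affine scores tie. It also determines the exact hyperplane cover number of almost every subset of the cube asymptotically. Finally, it shows that $m$ threshold or ReLU neurons on $n$ Boolean inputs have VC dimension $\Theta(\min\{2^n,\,mn\log(m+1)\})$.

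## 1 Introduction

We show that a hidden layer on the Boolean cube can store $(1-o(1))n^2$ bits of a truth table in each neuron. Counting shows that it cannot store more.

One hidden layer of threshold neurons can compute every Boolean function. Covering the cube by Hamming balls gives width $O(2^n/n)$, while counting halfspaces gives the lower bound $\Omega(2^n/n^2)$. Hajnal, Liu and Turán [HLT22, Section 8] record this gap as open and refer to Spielman [Spi92].

Our method resembles a construction from a different subject. Liu, Hu, Song and Liu [LHSL25] prove that a single attention head is a universal approximator, using scores of the form
$$R\cdot(\text{affine selector})+(\text{payload}),\qquad R\text{ large}.$$
The selector picks a cell of a max-affine partition, and the payload assigns a value to that cell. For cross-attention they add the selectors of two inputs to obtain product cells. Inputs on which selectors tie are a nuisance in their argument.

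We store all the information on the ties. Three facts make this efficient:

1. The tie set of one neuron can pass through almost $n$ unrelated vertices and no others.
2. Product cells let these vertices share a payload of almost $n$ bits, using only $o(n)$ coordinates.
3. Outside their tie sets, all the neurons contribute functions from one small linear space. Their total contribution there can be cancelled at negligible cost.

**Contributions.**

- **Sharp Width for Almost All Functions.** The minimum width is $(1+o(1))2^n/n^2$ for threshold, ReLU and logistic neurons (Theorem 4.1).
- **Optimal Order for All Functions.** The worst-case width is $\Theta(2^n/n^2)$, which closes the gap above (Theorem 4.2).
- **Exact Hyperplane Covers.** The same bounds hold for the number of hyperplanes needed to cover a prescribed subset of the cube and no other vertex (Corollary 4.3).
- **VC Dimension at Every Width.** We determine the order of the VC dimension of one hidden layer on Boolean inputs (Theorem 5.1).

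**Organization.** Section 2 fixes the model. Section 3 turns partitions into networks. Section 4 gives the partitions and the main theorems, and Section 5 treats narrow networks. Full proofs are in the appendix.

### Related Work

**Threshold Circuit Synthesis.** Without a depth restriction, the worst-case number of threshold gates has order $(2^n/n)^{1/2}$ [Nec64, Lup73]. For depth two, the bounds quoted in [HLT22] are the best we know of. We use two devices from Lupanov's synthesis methods: partitioning a cube into unit spheres, and grouping inputs that share a piece of the truth table.

**Memorization and VC Dimension.** Baum [Bau88] isolates $n$ points in general position with two parallel threshold neurons. Our tie sets descend from this idea. Threshold networks with $w$ weights have VC dimension $O(w\log w)$ [BH89]. Maass [Maa94a] attained this order on Boolean inputs with two hidden layers, and Sakurai [Sak93] attained it on real inputs with one. Maass [Maa94b] asked whether the bound drops to $O(w)$ for one hidden layer and Boolean inputs. Theorem 5.1 shows that it does not.

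**Hyperplanes and the Cube.** Aaronson, Groenland, Grzesik, Johnston and Kielak [AGGJK21] placed the largest exact cover number between the orders $2^n/n^2$ and $2^n/n$. Odlyzko [Odl88] showed that the span of almost $n$ random sign vectors typically contains no unexpected sign vector. Lemmas B.1 and B.2 are affine versions of his argument and theorem, included because we need the intermediate estimate.

## 2 Preliminaries

**Notation.** Write $Q_n=\{0,1\}^n$ and $[r]=\{1,\dots,r\}$. The unit vectors are $e_i$, addition modulo two is $\oplus$, and Hamming distance is $\operatorname{dist}$. For fixed $a$, the function $\operatorname{dist}(\cdot,a)$ is affine on the cube. Logarithms are binary. "Almost all" means all but a fraction tending to zero as $n\to\infty$.

**Networks.** A network of width $m$ with activation $\sigma$ is a function
$$F(z)=v_0+\sum_{j=1}^m v_j\,\sigma(w_j^\top z+b_j).$$
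We consider $\operatorname{step}(t)=\mathbf 1[t>0]$, $\operatorname{ReLU}(t)=\max\{t,0\}$, and the logistic function $1/(1+e^{-t})$.

The network *represents* $f:Q_n\to\{0,1\}$ if $f=\mathbf 1[F>0]$ on $Q_n$. It *computes $f$ exactly* if $F=f$ on $Q_n$. Let $W_\sigma(f)$ be the least width of a network representing $f$. Thus $W_{\rm step}(f)$ counts the bottom gates of a smallest depth-two threshold circuit. Allowing wires from the inputs to the top gate changes it by at most $n$.

**Exact Covers.** For $S\subseteq Q_n$, let $\operatorname{ec}(S)$ be the least number of affine hyperplanes whose union meets $Q_n$ in exactly $S$.

**Cited Tools.** We use three standard results.

- **(T1) Erdős–Littlewood–Offord** [Erd45]. Let $\lambda_1,\dots,\lambda_m$ be nonzero reals and let $\xi$ be uniform in $Q_m$. Then $\sum_i\lambda_i\xi_i$ takes any given value with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}$.
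- **(T2) Sauer's bound for linear spaces** [AB99, Chapter 3]. If $F$ ranges over a linear space of functions on $K$ points, of dimension at most $D\le K$, there are at most $(eK/D)^D$ sets $\{F>0\}$.
- **(T3) Warren's bound** [War68]. If $K\ge D$, then $K$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(4e\Delta K/D)^D$ sign patterns without zeros.

## 3 Neurons as Value Reassignment on Ties

In this section $\sigma$ is step or ReLU. Both vanish on $(-\infty,0]$, are affine on $(0,\infty)$, and satisfy $\sigma(1)=1$.

### 3.1 Tie Sets

**Definition 3.1 (Flat).** A nonempty set $A\subseteq Q_N$ is a *flat* if its affine hull contains no vertex of $Q_N$ outside $A$.

**Proposition 3.1 (Flats Are Tie Sets).** A nonempty set is a flat if and only if it is the zero set on the cube of an affine function $h$ with integer coefficients. A Cartesian product of two flats is a flat.

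So a flat is the set where the two components of the max-affine function $\max\{h,0\}$ tie. Every singleton is a flat. The proof is in Appendix A.1.

### 3.2 One Neuron Writes a Pattern on a Flat

Split the input as $(s,y)\in Q_{n-r}\times Q_r$. For $c\in Q_r$ and $P\subseteq[r]$, put
$$S(c,P)=\{c\oplus e_i:i\in P\}.$$
Let $\mathcal J$ be the space of functions $J(s,y)$ that are affine in $y$ for each fixed $s$. Its dimension is $(r+1)2^{n-r}$.

**Proposition 3.2 (Reassignment on One Flat).** For every flat $A\subseteq Q_{n-r}$, every $c\in Q_r$ and every $P\subseteq[r]$, some neuron with integer weights computes
$$\mathbf 1_A(s)\Big(\mathbf 1_{S(c,P)}(y)+\sigma(2)\,\mathbf 1[y=c]\Big)+J(s,y)$$
for some $J\in\mathcal J$.

*Proof Sketch.* Use the score $Rh(s)+p(y)$, where $h$ vanishes exactly on $A$ and $p$ encodes $P$. Outside $A$, the payload $p$ cannot change the sign of the score. See Appendix A.2.

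### 3.3 From Partitions to Networks

Let $r$ be a power of two, and identify $[r]$ with $\mathbb F_2^{\log r}$. Call $c\in Q_r$ a *center* if $\sum_{i:c_i=1}i=0$. There are $2^r/r$ centers. Every $y$ has exactly one center at distance one, obtained by flipping coordinate $\sum_{i:y_i=1}i$. Hence the spheres $S(c,[r])$ around the centers partition $Q_r$.

Given $f$ and a center $c$, color each $s\in Q_{n-r}$ by the pattern
$$\chi_c(s)=\{i\in[r]:f(s,c\oplus e_i)=1\}.$$

**Proposition 3.3 (One Neuron per Cell).** For each center $c$, let $\Pi_c$ partition $Q_{n-r}$ into flats on which $\chi_c$ is constant. Then $f$ is computed exactly by a network with integer hidden weights and width at most
$$\sum_c|\Pi_c|+(r+1)2^{n-r}+2^r/r .$$

*Proof Sketch.* Add the neurons of Proposition 3.2 over all cells. Cancel the accumulated element of $\mathcal J$ using a basis of $\mathcal J$, and correct the centers. See Appendix A.3.

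## 4 One Hidden Layer Attains the Counting Bound

From now on, $r$ is the power of two with $\sqrt n\le r<2\sqrt n$. The last two terms in Proposition 3.3 are then $o(2^n/n^2)$.

### 4.1 Partitioning a Colored Cube into Flats

For a coloring $\chi$ of $Q_{n-r}$ with $2^r$ colors, let $\kappa(\chi)$ be the least size of a partition into monochromatic flats.

**Proposition 4.1 (Flat Partitions).** There is a sequence $\eta_n\to0$ such that the following hold for large $n$.

(a) For a uniformly random coloring,
$$\mathbb E\,\max\Big\{0,\ \kappa(\chi)-(1+\eta_n)\frac{r2^{n-r}}{n^2}\Big\}\le 2^{3n/4-r}.$$

(b) Every coloring satisfies $\kappa(\chi)\le(240+\eta_n)\,r2^{n-r}/n^2$.

**Overview of Proof Strategy.** Write $s=(x,u)$, where $u$ has $o(n)$ coordinates. For part (a) we proceed as follows.

- **Step 1: Fix Blocks.** Divide the $u$-cube into blocks of slightly more than $2^r$ points, in which every nonempty subset of at most $n/r$ points is a flat.
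- **Step 2: Cut Each Row into Words.** For each $x$, cut the color classes within the blocks into pieces of about $n/r$ points. A piece together with its color is a *word*. It describes about $n$ bits of $f$, and there are only about $2^n$ possible words.
- **Step 3: Group Rows That Share a Word.** Divide the rows that use a given word into flats of about $n$ points.
- **Step 4: Take Products.** A flat of rows times their common piece is a monochromatic flat of about $n^2/r$ points.

In part (b) the rows sharing a word need not be random. We shorten the words by a factor of $12$ and the groups by a factor of $20$. The full proof is in Appendices B.1 and B.2.

### 4.2 The Minimum Width

**Theorem 4.1 (Almost All Functions).** Let $\sigma$ be step, ReLU or logistic. For almost all $f:Q_n\to\{0,1\}$,
$$W_\sigma(f)=(1+o(1))\frac{2^n}{n^2}.$$

**Theorem 4.2 (All Functions).** For the same activations,
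$$(1-o(1))\frac{2^n}{n^2}\le\max_fW_\sigma(f)\le(240+o(1))\frac{2^n}{n^2}.$$

For step and ReLU, the upper bounds in both theorems are attained by networks that compute $f$ exactly.

*Proof Sketch.* Apply Proposition 4.1 at each of the $2^r/r$ centers, and then apply Proposition 3.3. The lower bounds follow by counting. See Appendix B.3.

The same cells can also be used as hyperplane sections.

**Corollary 4.3 (Exact Hyperplane Covers).** Almost all $S\subseteq Q_n$ have $\operatorname{ec}(S)=(1+o(1))2^n/n^2$. Every $S$ has $\operatorname{ec}(S)\le(240+o(1))2^n/n^2$.

The proof is in Appendix B.4.

## 5 Extension to Narrow Networks

A network that is too narrow to represent all functions can still shatter a large subset of the cube.

**Theorem 5.1 (VC Dimension).** Let $\sigma$ be step or ReLU, and let $m,n\ge1$. The Boolean functions on $Q_n$ represented by networks of width $m$ form a class of VC dimension
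$$\Theta\big(\min\{2^n,\ mn\log(m+1)\}\big),$$
with absolute implied constants.

For $m=n$, the network has $w=\Theta(n^2)$ weights and VC dimension $\Theta(w\log w)$.

*Proof Sketch.* By Corollary 4.3, width $m$ shatters a whole cube of dimension about $\log m$ with $\Omega(m\log^2m)$ points. Copies of this cube on disjoint coordinates can share the same neurons. See Appendix C.

## 6 Concluding Remarks

Selector-and-payload scores resembling those of [LHSL25], applied to tie sets, give one-hidden-layer networks of optimal order on the Boolean cube.

**Key Insights and Results.** The $n^2$ bits held by a neuron arise as about $n$ rows times a shared word of about $n$ bits. Cancelling each neuron separately outside its tie set would at least double the width. Cancelling them together is what gives the leading constant $1$.

**Limitations.** The leading constant is determined for almost all functions. For the hardest function we only place it between $1$ and $240$. The error terms decay slowly, the weights are large, and we make no claim about training.

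**Implications and Future Work.** One hidden layer with $O(2^n/n)$ weights can hold any truth table of $2^n$ bits. It remains open whether the worst-case constant equals $1$.

# Appendix

## A Proofs of Results in Section 3

### A.1 Proof of Proposition 3.1

An affine function that vanishes on $A$ vanishes on its affine hull. So every nonempty zero set is a flat.

Conversely, the affine hull of a flat is defined by finitely many affine equations with integer coefficients. Suppose $g,g'$ are integer-valued on the cube and $K>\max|g'|$ is an integer. Then $Kg+g'$ vanishes at a vertex exactly when both $g$ and $g'$ do. Repeating this merges all the equations into one. Applying it to $h_A(x)$ and $h_B(u)$ proves the claim about products. ∎

### A.2 Proof of Proposition 3.2

Choose $h$ for $A$ by Proposition 3.1, and define the affine function
$$p(y)=2-\sum_{i\in P}(y_i\oplus c_i)-2\sum_{i\notin P}(y_i\oplus c_i).$$
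It equals $2$ at $c$, equals $1$ on $S(c,P)$, and is nonpositive at every other vertex. Also $|p|\le2r$ on $Q_r$. Consider the neuron $\sigma\big((2r+1)h(s)+p(y)\big)$.

- If $h(s)=0$, its output is $\sigma(p(y))=\mathbf 1_{S(c,P)}(y)+\sigma(2)\mathbf 1[y=c]$.
- If $h(s)\le-1$, its output is zero for every $y$.
- If $h(s)\ge1$, its score is positive for every $y$, so its output is affine in $y$.

Let $J$ equal the output when $h(s)\ne0$, and zero otherwise. Then $J\in\mathcal J$. ∎

### A.3 Proof of Proposition 3.3

For every center $c$ and every $A\in\Pi_c$, take the neuron of Proposition 3.2 with $P$ the color of $A$. Each $s$ lies in exactly one cell of each $\Pi_c$, and the spheres partition $Q_r$. The sum of these neurons is therefore
$$f(s,y)+\sigma(2)\sum_c\mathbf 1[y=c]+J^*(s,y),\qquad J^*\in\mathcal J.$$

Each $\mathbf 1[y=c]=\sigma(1-\operatorname{dist}(y,c))$ is one neuron. The space $\mathcal J$ is spanned by the $(r+1)2^{n-r}$ neurons
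$$\sigma(1-\operatorname{dist}(s,a))=\mathbf 1[s=a],\qquad \sigma(y_i-\operatorname{dist}(s,a))=y_i\mathbf 1[s=a],$$
where $a\in Q_{n-r}$ and $i\in[r]$. Subtracting the appropriate linear combination leaves $f$. ∎

## B Proofs of Results in Section 4

### B.1 Finding Flats

Call a set $\{a_1,\dots,a_m\}\subseteq Q_N$ with $m\ge3$ a *witness* if it is affinely independent and some affine combination of it, with all coefficients nonzero, lies in $Q_N$.

Every nonempty set that is not a flat contains a witness. Indeed, express an extra vertex of its affine hull using as few points as possible. Those points are affinely independent and all the coefficients are nonzero. There are at least three points, since a line contains at most two vertices.

**Lemma B.1 (Witnesses Are Rare).** Let $N\ge4$ and $3\le m\le N$, and put $\theta_m=\min\{3/4,\,2/\sqrt m\}$. A uniformly random $m$-subset of $Q_N$ is a witness with probability at most
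$$\min\{(2N)^m,4^N\}\;\theta_m^{\,N-m}.$$

*Proof.* First draw $a_1,\dots,a_m$ independently. If they are affinely independent, so are their projections to some set $I$ of $m-1$ coordinates.

Fix $I$, condition on these projections, and suppose that they are affinely independent. Each of the $2^{m-1}$ Boolean vectors on $I$ determines a unique vector $\lambda$ of affine coefficients. Suppose all entries of $\lambda$ are nonzero. By (T1), each remaining coordinate of $\sum_i\lambda_ia_i$ lies in $\{0,1\}$ with probability at most
$$2^{1-m}\binom m{\lfloor m/2\rfloor}\le\theta_m,$$
and these events are independent. So the points form a witness with probability at most $\binom N{m-1}2^{m-1}\theta_m^{N-m}$.

The points are distinct with probability at least $1/2$. Conditioning on this at most doubles the bound. ∎

**Lemma B.2 (Random Sets Are Flats).** For large $N$ and $1\le k\le N-N/\sqrt{\log N}$, a uniformly random $k$-subset of $Q_N$ is a flat with probability at least $1-2^{-N/3}$.

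*Proof.* We bound the expected number of witnesses of size $m\le k$ using Lemma B.1. For $m\le\sqrt N$ it is at most
$$(2N^2)^{\sqrt N}(3/4)^{N-\sqrt N}=2^{-(\log(4/3)-o(1))N}.$$
For $m>\sqrt N$ it is at most
$$8^N(2N^{-1/4})^{N/\sqrt{\log N}}=2^{-\Omega(N\sqrt{\log N})}.$$
Sum over $m$ and use $\log(4/3)>0.41$. ∎

**Lemma B.3 (Large Sets Contain Flats).** For large $N$, every $X\subseteq Q_N$ with $|X|\ge2^{11N/12}$ contains a flat of size $\lfloor N/20\rfloor$.

*Proof.* Change coordinates so that the cube is $\{\pm1\}^N$. A subspace of dimension $j$ projects bijectively onto some $j$ coordinates. Hence it contains at most $q^j$ vectors whose entries lie in a given set of size $q$.

We choose linearly independent $a_1,\dots,a_j\in X$ one at a time, keeping two properties of their linear span $V$:

1. The only sign vectors in $V$ are $\pm a_1,\dots,\pm a_j$.
2. Every nonzero vector in $V$ has more than $N/6$ nonzero entries.

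Both hold for $j=0$. Suppose they hold for some $j<N/20$. We count the candidates $x$ for $a_{j+1}$ that must be excluded.

*Preserving independence and property 2.* Exclude every $x$ that agrees with a vector of $V$ outside some set of $\lfloor N/6\rfloor$ coordinates. The projection of $V$ to the other coordinates contains at most $2^j$ sign vectors. The number excluded is therefore at most
$$\binom N{\lfloor N/6\rfloor}2^{N/6}2^j\le2^{5N/6+j},$$
because the binary entropy of $1/6$ is less than $2/3$. Any remaining $x$ lies outside $V$, and $V+\mathbb Rx$ has property 2.

*Preserving property 1.* Suppose a remaining $x$ creates an unwanted sign vector $z=\lambda x+w$ with $w\in V$. Then $\lambda\ne0$ and $w\ne0$. Replacing $z$ by $-z$ if necessary, assume $\lambda>0$.

If $\lambda=1$, then $w\in\{0,\pm2\}^N$, which leaves at most $3^j$ choices of $w$. On the support of $w$ we have $x_i=-w_i/2$. By property 2, at most $3^j2^{5N/6}$ candidates arise this way.

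If $\lambda\ne1$, fix a set $I$ of $j$ coordinates onto which $V$ projects bijectively. Let $x',z'\in V$ agree with $x,z$ on $I$. Then $w=z'-\lambda x'$, so
$$z-z'=\lambda(x-x').$$
Since $x\notin V$, some coordinate $i$ has $x_i\ne x_i'$. The data $(x_I,z_I,i,x_i,z_i)$ thus determine $\lambda$ and $w$. The four numbers $\pm1\pm\lambda$ are distinct, so $w=z-\lambda x$ then determines $x$. At most $4^{j+1}N$ candidates arise this way.

In total we exclude at most $2\cdot3^j2^{5N/6}+4^{j+1}N$ points. Since $(\log3)/20<1/12$, this is less than $2^{11N/12}$ for large $N$. So the process reaches $j=\lfloor N/20\rfloor$.

By linear independence, no $-a_i$ lies in the affine hull of the chosen points. Property 1 now shows that they form a flat. ∎

### B.2 Proof of Proposition 4.1

Take $n$ large, and set
$$d=\Big\lceil \frac n{\sqrt{\log n}}\Big\rceil,\qquad N=n-r-d,\qquad M=2^{r+\lceil\log n\rceil}.$$
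Write $s=(x,u)\in Q_N\times Q_d$, and call $x$ the *row*. Note that $N=(1-o(1))n$.

**Step 1: Fix Blocks.** We construct a partition of $Q_d$ into at most $2^{d+1}/M$ blocks, each of size at most $M$, such that every nonempty subset of a block with at most $n/r$ points is a flat.

Partition $Q_d$ uniformly at random into blocks of size $M$. For large $n$ we have $2dM\le2^{2r}$. By Lemma B.1, the expected number of witnesses of size $m$ in a given block is at most $2^{2rm}\theta_m^{d-m}$.

- For $m\le n^{1/4}$, this is at most $2^{4n^{3/4}}(3/4)^{d-\sqrt n}$.
- For $n^{1/4}<m\le n/r$, it is at most $2^{2n}(2n^{-1/8})^{d-\sqrt n}=2^{-\Omega(n\sqrt{\log n})}$.

Thus a block contains a witness of size at most $n/r$ with probability at most $2^{-d/3}$. Choose a partition in which at most this fraction of the blocks do, and split those blocks into singletons. This adds at most $2^{2d/3}\le2^d/M$ blocks. The resulting partition does not depend on $\chi$.

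**Step 2: Cut Each Row into Words.** Put $\alpha=1$ in case (a) and $\alpha=1/12$ in case (b). Let
$$t=\Big\lfloor\frac{\alpha N-d}{r}\Big\rfloor=(1-o(1))\frac{\alpha n}{r}.$$
In particular $t\le n/r\le\sqrt n$.

For each row $x$, block $C$ and color $P$, list $\{u\in C:\chi(x,u)=P\}$ in lexicographic order. Cut the list into pieces of size $t$, with at most one shorter nonempty piece. Each piece $B$ is a flat by Step 1. We say that $x$ *uses the word* $(P,B)$.

The number of words used by one row is at most
$$\frac{2^d}t+2^r\cdot\frac{2^{d+1}}M\le2^d\Big(\frac1t+\frac2n\Big)=(1+o(1))\frac{2^d}t.$$

Let $\mathcal W$ be the set of all possible words. A piece is specified by one point of $Q_d$ and $t-1$ further points of its block, with repetition allowed. Therefore
$$|\mathcal W|\le2^{r+d}M^t\le2^{\alpha N+r+t\lceil\log n\rceil}\le2^{\alpha N+d/2}.\tag{B.1}$$
If $X_\omega$ is the set of rows using the word $\omega$, then
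$$\sum_{\omega\in\mathcal W}|X_\omega|\le(1+o(1))\frac{2^{N+d}}t.\tag{B.2}$$
Both estimates are uniform in $\chi$.

**Step 3: Group Rows That Share a Word.** We partition each $X_\omega$ into flats and count the flats over all $\omega$.

*Case (a).* Put $k=\lfloor N-N/\sqrt{\log N}\rfloor$. Order each $X_\omega$ at random, and cut it into $\lceil|X_\omega|/k\rceil$ groups of size at most $k$. Split every group that is not a flat into singletons. Let $Z$ be the total number of singletons created this way.

The colorings $\chi(x,\cdot)$ of the rows are independent and identically distributed, and membership of $x$ in $X_\omega$ depends only on $\chi(x,\cdot)$. Conditional on its size, $X_\omega$ is therefore a uniformly random subset of $Q_N$. Each of its groups is then uniform among the subsets of its size. Lemma B.2 gives
$$\mathbb EZ\le2^{-N/3}\,\mathbb E\sum_\omega|X_\omega|\le2^{-N/3}2^{N+d}\le2^{3n/4-r}.$$
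By (B.1) and (B.2), the total number of flats is at most
$$(1+o(1))\frac{2^{N+d}}{tk}+2^{N+d/2}+Z=(1+o(1))\frac{r2^{n-r}}{n^2}+Z.$$

*Case (b).* Put $k=\lfloor N/20\rfloor$. By Lemma B.3, we can remove flats of size $k$ from $X_\omega$ until fewer than $2^{11N/12}$ points remain. Make those points singletons. The total number of flats is at most
$$(1+o(1))\frac{2^{N+d}}{tk}+2^{N/12+d/2}\,2^{11N/12}=(240+o(1))\frac{r2^{n-r}}{n^2}.$$

**Step 4: Take Products.** For each word $\omega=(P,B)$ and each flat $A$ in the partition of $X_\omega$, take the cell $A\times B$. It is a flat by Proposition 3.1, and all its points have color $P$.

A point $(x,u)$ determines a unique word used by $x$ whose piece contains $u$. It then determines a unique flat $A$ containing $x$ in the partition for that word. So the cells partition $Q_{n-r}$, and Step 3 bounds their number. ∎

### B.3 Proof of Theorems 4.1 and 4.2

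**Upper Bounds.** First let $\sigma$ be step or ReLU. There are $2^r/r$ centers, so Propositions 3.3 and 4.1(b) give width $(240+o(1))2^n/n^2$ for every $f$.

If $f$ is uniformly random, each $\chi_c$ is a uniformly random coloring. Sum Proposition 4.1(a) over the centers and apply Markov's inequality. With probability at least $1-2^{-n/8}$,
$$\sum_c\kappa(\chi_c)\le(1+\eta_n)\frac{2^n}{n^2}+2^{7n/8}.\tag{B.3}$$
Proposition 3.3 now gives width $(1+o(1))2^n/n^2$.

For the logistic activation, start from the exact step network, whose scores $g$ are integers on the cube. We have $\sigma(K(g-\tfrac12))\to\operatorname{step}(g)$ as $K\to\infty$. Take $K$ large and subtract $1/2$ from the output. The resulting network has the same width and represents $f$.

**Lower Bound for Step and ReLU.** Consider any $K\ge D:=m(n+1)+1$ inputs. By (T2), each neuron has at most $(eK/(n+1))^{n+1}$ possible sets on which its score is positive. Once these $m$ sets are fixed, the output lies in a linear space of dimension at most $D$. A second use of (T2) bounds the number of represented labelings by
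$$\Big(\frac{eK}{n+1}\Big)^{m(n+1)}\Big(\frac{eK}D\Big)^D.\tag{B.4}$$

Fix $0<\varepsilon<1$, and take $K=2^n$ and $m=\lfloor(1-\varepsilon)2^n/n^2\rfloor$. The logarithm of (B.4) is at most
$$mn(n+1)+O(2^n\log n/n)=(1-\varepsilon+o(1))2^n.$$
So only a vanishing fraction of the $2^{2^n}$ Boolean functions have width at most $m$.

**Lower Bound for the Logistic Activation.** Keep this $m$. After lowering $v_0$ slightly, a representing network has no zeros on the cube. Substitute $\zeta_{j0}=e^{-b_j}$ and $\zeta_{ji}=e^{-w_{ji}}$, and multiply $F(z)$ by the positive quantity
$$\prod_{j=1}^m\Big(1+\zeta_{j0}\prod_{i:z_i=1}\zeta_{ji}\Big).$$
For each $z\in Q_n$, the result is a polynomial in $D'=m(n+2)+1$ parameters, of degree at most $D'$. By (T3), the number of represented functions is at most
$$(4e2^n)^{D'}=2^{(1-\varepsilon+o(1))2^n}.$$
Since $\varepsilon$ was arbitrary, both theorems follow. ∎

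### B.4 Proof of Corollary 4.3

Let $f=\mathbf 1_S$, and take optimal partitions $\Pi_c$. For $P\ne\emptyset$, the set $S(c,P)$ is a flat: it is defined by $\operatorname{dist}(y,c)=1$ and $y_i=c_i$ for $i\notin P$.

The sets $A\times S(c,P)$, where $A\in\Pi_c$ has color $P\neq\emptyset$, are therefore proper flats whose union is $S$. Each is a hyperplane section by Proposition 3.1. Hence $\operatorname{ec}(S)\le\sum_c\kappa(\chi_c)$, and the upper bounds follow from Proposition 4.1(b) and (B.3).

A nonempty hyperplane section is determined by an affine basis of at most $n$ vertices. So there are at most $2^{n^2}+1$ sections, and at most $(2^{n^2}+1)^m$ sets with $\operatorname{ec}(S)\le m$. For $m\le(1-\varepsilon)2^n/n^2$ this is a vanishing fraction of all subsets. ∎

## C Proof of Theorem 5.1

**Upper Bound.** The bound $2^n$ is trivial. Suppose that $K=\tau D$ points are shattered, where $D=m(n+1)+1$ and $\tau\ge1$. Since $D\le(m+1)(n+1)$, the bound (B.4) gives $2^\tau\le e^2\tau^2(m+1)$. Thus $\tau=O(\log(m+1))$.

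**Lower Bound.** By Corollary 4.3, there is an absolute constant $C\ge1$ such that $\operatorname{ec}(S)\le C2^b/b^2$ for all $b\ge1$ and $S\subseteq Q_b$.

One neuron shatters $\{0,e_1,\dots,e_n\}$. This settles the cases $n=1$ and $m<6C+3$. Otherwise put $m'=\lfloor m/3\rfloor$, and let $b$ be the largest integer in $[1,n-1]$ with $C2^b/b^2\le m'$. The value $b=1$ qualifies, so $b$ exists.

Choose $g=\lfloor n/(b+1)\rfloor$ disjoint groups of $b+1$ coordinates. Let $U$ consist of the vectors that equal $(1,u)$ on one group, for some $u\in Q_b$, and vanish elsewhere. Then $|U|=g2^b$.

Take any subset of $U$. Its part in group $i$ is the union of the zero sets of $m'$ integer affine functions $h_{i1},\dots,h_{im'}$ on $Q_b$, where we pad with the constant function $1$ if needed. Make each $h_{ij}$ linear by multiplying its constant term by the first coordinate of group $i$, and put $h_j=\sum_ih_{ij}$.

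At a point of $U$ in group $i$, we have $h_j=h_{ij}$. So the chosen subset is exactly where $\sum_j\mathbf 1[h_j=0]>0$ on $U$. For integer $h$,
$$\mathbf 1[h=0]=\operatorname{step}(h+1)-\operatorname{step}(h)=\operatorname{ReLU}(h+1)-2\operatorname{ReLU}(h)+\operatorname{ReLU}(h-1).$$
Thus width $3m'\le m$ shatters $U$.

If $b=n-1$, then $|U|=2^{n-1}$. Otherwise maximality of $b$ gives $2^{b+1}>m'(b+1)^2/C$. It follows that $b+1=\Omega(\log(m+1))$ and
$$|U|\ge\frac{n2^b}{2(b+1)}\ge\frac{nm'(b+1)}{4C}=\Omega\big(mn\log(m+1)\big).\qquad∎$$
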